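# The Largest Spurious Component of a Linear Regression Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known identifiability conditions for mixtures of linear regressions on a finite design limit the number of components. In this paper that number is left free. It is asked how large a component has to be in order to occur in every finite mixture with the same distribution.

The critical proportion is determined exactly for every design, finite or infinite. It is the reciprocal of a covering number in which hyperplanes may carry fractional and negative weights. For $n$ design points spanning $\mathbb R^p$ it is at least $p/n$, with equality if and only if the points are in general position. Thus generic designs, although they separate mixtures with nearly exponentially many equal components, protect no proportion below $p/n$. The method also gives the worst case for the share of any cone of regression coefficients.

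*Keywords and phrases:* Partial identifiability, linear regression, mixture model, hyperplane cover, discrete tomography

## 1 Introduction

A statement about one cluster can be meaningful even if the whole mixture is not identifiable. This suggests the following notion.

**Definition 1.1 (Spurious components)** *Let $(F_J)$ be a mixture model, indexed by all distributions $J$ with finite support on a parameter space. A component $\theta$ of $J$ is spurious if there is a $\hat J$ with $F_{\hat J}=F_J$ and $\hat J\{\theta\}=0$. The critical proportion of the model is*

$$\tau:=\sup\{J\{\theta\}:\ \theta\text{ is a spurious component of }J\},\qquad \sup\emptyset:=0. \tag{1}$$

This paper determines $\tau$ for mixtures of linear regressions whose independent variables ("carriers") are fixed points of $\mathbb R^p$.

Let $h$ be the least number of hyperplanes which cover the carriers. Hennig (1996, 2000) proved that mixtures with fewer than $h$ components are identifiable. If $h=\infty$, this gives $\tau=0$. For a finite design it says nothing about a population with one large group and a great number of tiny ones.

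Geometrically, the problem is to recover a discrete measure from some of its projections. The uniqueness theorems of Rényi (1952) and Heppes (1956) bound the number of atoms, and so does the quantitative version of Fraiman, Moreno and Ransford (2022). Much larger numbers of atoms are now known to be admissible. For $p=1$, almost every design of $n$ carriers determines sets of $2^{cn/\log n}$ points (Matoušek, Přívětivý and Škovroň (2008)). Lester and Sørensen (2026), using lemmas of Hair and Sahai, show that $O(p\log s\log\log s)$ generic carriers determine all multisets of $s$ points. Alpers (2026) gives a quadratic bound for lattice sets.

One might therefore expect $\tau$ to be extremely small for generic designs, and the known counterexamples do not contradict this. The alternate vertices of a regular $2n$-gon give $\tau\ge 1/n$, but only for very special designs with $p=1$. The constructions which work for all designs guarantee exponentially small proportions: $2^{1-h}$ by the classical doubling argument (see Bianchi and Longinetti (1990)), and order $1.65^{-n}$ for $p=1$ by Lester and Sørensen (2026). I know of no earlier treatment of $\tau$ itself.

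The expectation is wrong. Section 2 introduces a signed covering number $h_\pm$, which for a finite design is the value of a linear program. Section 3 evaluates it in examples, where it can be much smaller or much larger than $h$. Section 4 proves that

$$\tau=1/h_\pm\quad\text{for every design.} \tag{2}$$

For $n>p$ carriers in general position this is $p/n$, and every other design of $n$ carriers is strictly worse.

The inequality "$\le$" in (2) is a count at a single component, in the spirit of Rényi's and Hennig's proofs. The main point is the converse: every solution of these local counting equations can be completed, at arbitrarily small cost, to two finite mixtures with exactly the same distribution. The completion combines the doubling construction with two averaging steps in the sense of Følner (1955), one over dilations and one over translations. It needs very many components, and no attempt is made to minimize their number.

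**Notation:** Let $p\ge1$ and $d:=p+1$. Carriers are points $x\in\mathbb R^p\times\{1\}$, so hyperplanes of the carrier space have equations $x'v=0$ with $v\in\mathbb R^d\setminus\{0\}$. For $v_0:=(0,\dots,0,1)$ no carrier solves this equation.

A "measure" is always a signed measure $\mu$ with finite support $S(\mu)$. Its positive and negative parts are $\mu^+,\mu^-$, and $\|\mu\|:=\sum_\beta|\mu\{\beta\}|$. Images and convolutions satisfy $\|f\mu\|\le\|\mu\|$ and $\|\mu*\nu\|\le\|\mu\|\|\nu\|$. The image of $\mu$ under $\beta\mapsto x'\beta$ is $\pi_x\mu$. The Dirac measure in $a$ is $\delta_a$, and $\mathcal J(T)$ is the set of distributions with finite support on $T$.

## 2 The Model and Signed Covers of the Carriers

**Model 2.1 (Fixed carriers)** *A design is a nonempty set $X\subseteq\mathbb R^p\times\{1\}$. For $J\in\mathcal J(T)$, $T:=\mathbb R^d\times[0,\infty)$, the observations are independent, and an observation at $x\in X$ has the distribution*

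$$F_{x,J}=\sum_{(\beta,\sigma^2)\in S(J)}J\{(\beta,\sigma^2)\}\,\mathcal N_{x'\beta,\sigma^2}.$$

*Write $J\approx\hat J$ if $F_{x,J}=F_{x,\hat J}$ for all $x\in X$. The critical proportion is denoted by $\tau(X)$.*

This is Model 2.4 of Hennig (1996), without a bound on $|S(J)|$. Repeated carriers do not affect "$\approx$".

**Definition 2.2 (Closure, invisible measures)** *The closure $\bar X=E_1\cup\dots\cup E_r$ is the smallest finite union of linear subspaces of $\mathbb R^d$ which contains $X$. A measure $\mu$ on $\mathbb R^d$ is invisible if $\pi_x\mu=0$ for all $x\in X$.*

The closure exists: finite unions of subspaces are algebraic sets and are stable under finite intersections, hence by Hilbert's basis theorem under all intersections. For finite $X$ the $E_k$ are the lines $\mathbb Rx$, $x\in X$. Translates, dilates and linear combinations of invisible measures are invisible.

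**Lemma 2.3 (Reduction to projections)**

*(a) If $\mu$ is invisible, then $\pi_x\mu=0$ for all $x\in\bar X$. In particular, $\mu(\mathbb R^d)=0$.*

*(b) $J\approx\hat J$ holds if and only if for every $\theta=(\beta_0,\sigma_0^2)$ the following measure is invisible:*

$$\mu_\theta\{v\}:=(J-\hat J)\{(\beta_0+v,\sigma_0^2)\},\qquad v\in\mathbb R^d. \tag{3}$$

**Proof:** (a) We have $\pi_x\mu=0$ if and only if $S(\mu)$ has a partition into blocks of mass $0$ such that $x'\beta$ is constant on each block. For a fixed partition this is a linear condition on $x$. Hence $\{x:\pi_x\mu=0\}$ is a finite union of subspaces, and it contains $\bar X$. The last claim is the case $x=0$.

(b) Finite Normal mixtures on the line are identifiable (Teicher (1963)). Components with variance $0$ may be included, since they form the discrete part of the mixture. Thus $F_{x,J}=F_{x,\hat J}$ if and only if $J$ and $\hat J$ have the same image under $(\beta,\sigma^2)\mapsto(x'\beta,\sigma^2)$. Now consider each variance separately. ∎

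**Definition 2.4 (Signed covering number)** *A signed cover of $X$ is a measure $c$ on $\mathbb R^d\setminus\{0\}$ with*

$$c\{v:\ x'v=0\}=1\qquad\forall x\in\bar X. \tag{4}$$

*Its size is $\|c^+\|$. The infimum of the sizes is $h_\pm(X)$, where $\inf\emptyset:=\infty$.*

So every carrier has to be covered exactly once, and only the positive weights are charged. The case $x=0$ of (4) says that $\|c^+\|-\|c^-\|=1$, whence $h_\pm\ge1$. If $h=\infty$, there is no signed cover.

For finite $X$, call $X\cap L$ a *flat* if $L$ is a proper linear subspace of $\mathbb R^d$. A generic $v\in L^\perp$ satisfies $X\cap L=\{x\in X:x'v=0\}$, so the flats are exactly the zero sets of vectors $v\neq0$. The empty set and all singletons are flats.

**Lemma 2.5 (Finite designs)** *If $X$ is finite, then*

$$h_\pm(X)=\max\big\{w(X\cup\{0\}):\ 0\le w(Z\cup\{0\})\le1\text{ for all flats }Z\big\}, \tag{5}$$

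*where $w$ runs through the signed measures on $X\cup\{0\}$.*

**Proof:** It suffices to demand (4) on $X\cup\{0\}$. Merging vectors with the same zero set does not increase the size. Hence $h_\pm$ is the minimum of $\sum_Z a_Z$ over $a_Z,b_Z\ge0$ subject to

$$\sum_Z(a_Z-b_Z)\,1(x\in Z\cup\{0\})=1\qquad\forall x\in X\cup\{0\}.$$

This program is bounded below. It is feasible, with weight $1$ on each singleton and $1-|X|$ on $\emptyset$. Its dual is (5). ∎

Dual programs of this kind are familiar from approximate inclusion-exclusion (Linial and Nisan (1990)). For fixed $p$ there are $O(|X|^p)$ flats, so $h_\pm$ is computable in polynomial time for rational carriers. In contrast, computing $h$ is NP-hard already for $p=2$ (Megiddo and Tamir (1982)).

**Remark 2.6 (Other models)** Random carriers with one distribution $G$ for all components are covered by taking $X=\operatorname{supp}G$. Indeed, the set of $x$ with $F_{x,J}=F_{x,\hat J}$ is closed by the proof of Lemma 2.3.

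If the assignment to the components may depend freely on the carriers, as in Hennig's fixed partition model, there is no useful threshold for $h<\infty$. Let the hyperplanes $x'v_k=0$ cover $X$. Then even a single regression $\beta$ can be replaced by $\beta+v_k$ on the $k$th hyperplane.

## 3 Examples for Spurious Components

The examples are interpreted by means of (2), whose proof does not depend on them. Two simple bounds for finite designs will be used.

- If no hyperplane contains more than a fraction $\alpha$ of the carriers, then $h_\pm\ge1/\alpha$. For this take $w$ constant on $X$ and $w\{0\}=0$ in (5).
- If nonnegative weights on hyperplanes have total $k$ and add up to exactly $1$ at each carrier, then $h_\pm\le k$. For this put the weight $1-k\le0$ on $v_0$.

**Example 3.1 (Factorial designs)** Let $X=A_1\times\dots\times A_p\times\{1\}$ be finite and $q:=\min|A_j|$. There are $q$ parallel hyperplanes which partition $X$, and no hyperplane contains more than a fraction $1/q$ of $X$. Therefore $h_\pm=h=q$ and $\tau=1/q$.

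In particular, $\tau=1/n$ for any $n$ carriers on the line. Hennig's Example 3.6, with three carriers and three equal components, attains this value.

**Example 3.2 (A spurious majority)** Take $N>p$ hyperplanes in general position in $\mathbb R^p$, and let $X$ consist of the $\binom Np$ points where $p$ of them meet. This is the interpolation lattice of Chung and Yao (1977).

For $z\in X$, multiply the equations of the $N-p$ hyperplanes which miss $z$. The product vanishes at all carriers except $z$. These $\binom Np$ polynomials are linearly independent, so they form a basis of the polynomials of degree at most $N-p$. Hence no nonzero polynomial of that degree vanishes on $X$, and $h>N-p$. Any $N-p+1$ of the given hyperplanes cover $X$, so $h=N-p+1$.

The basis polynomials of the carriers in a hyperplane remain independent on that hyperplane. It therefore contains at most $\binom{N-1}{p-1}=\frac pN|X|$ carriers. On the other hand, the weight $1/p$ on each given hyperplane covers every carrier exactly once. Thus

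$$h_\pm=\frac Np,\qquad \tau=\frac{p}{p+h-1}.$$

For any $s$ there are consequently designs which identify all mixtures of at most $s$ components, but on which a component with proportion $0.99$ can be spurious.

**Example 3.3 (Protection far below $1/h$)** Let $p=2$ and take $q\ge3$ generic lines. Let $X$ consist of their intersection points and of $2q$ further generic points on each line. Then every other line contains at most two carriers. A cover which omits one of the $q$ lines needs at least $2q$ lines, so $h=q$.

In (5), give weight $2/3$ to $0$, weight $-1/3$ to each intersection point, and weight $(q-1)/(6q)$ to each further point. Then $w(Z\cup\{0\})$ equals $2/3$ for the $q$ lines and lies in $[0,1]$ for all other flats. The total weight is $2/3+q(q-1)/6$. Therefore $\tau<6/(h(h-1))$.

**Example 3.4 (The supremum need not be attained)** Let $p=2$, and let $X$ consist of $q\ge5$ interior points on each edge of a triangle. The two bounds above give $h_\pm=3$, so $\tau=1/3$. Use barycentric coordinates for $x$ and the dual coordinates for $\beta$, so that the edges are given by $x_k=0$.

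Suppose that $J\approx\hat J$, $J\{\theta\}=1/3$ and $\hat J\{\theta\}=0$. Let $\mu:=\mu_\theta$ and $f(\beta):=|\{x\in X:x'\beta=0\}|/q$. Then $f(0)=3$, $f=1$ on the rest of the coordinate axes, and $f\le3/q<1$ elsewhere. Invisibility gives $\int f\,d\mu=0$, that is,

$$1+\int_{\beta\ne0}f\,d\mu^+=\int f\,d\mu^-\le\|\mu^-\|\le1.$$

Hence $\mu^-$ has mass $1$ and lives on the axes, while $f=0$ on $S(\mu^+)\setminus\{0\}$.

On each plane $x_k=0$ the binary quartic $\int(x'\beta)^4d\mu(\beta)$ has five nonproportional zeros, so it vanishes. Thus $\int\beta_i^2\beta_j^2\,d\mu=0$ for $i\ne j$, and $\mu^+$ also lives on the axes. This forces $\mu^+=\delta_0/3$, which contradicts $\mu(\mathbb R^3)=0$.

**Example 3.5 (The role of the closure)** Now take infinitely many interior points on each edge. Then $\bar X$ consists of the three coordinate planes, and a measure $\mu$ is invisible if and only if its two-dimensional marginals vanish. In that case its image under $\beta\mapsto(1(\beta_k\ne0))_{k\le3}$ also has vanishing two-dimensional marginals. This image therefore gives mass $(-1)^{z_1+z_2+z_3}\mu\{0\}$ to $z\in\{0,1\}^3$.

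It follows that $\|\mu^-\|\ge4\mu\{0\}$, so $\tau\le1/4$. The uniform distributions on the even and the odd vertices of the cube give equality. Yet every finite part of this design has $h_\pm\le3$, hence $\tau\ge1/3$.

## 4 Identifiability Results

The first lemma is the elementary case of a standard property of amenable groups (Følner (1955), Glicksberg (1963)).

**Lemma 4.1 (Averaging)** *Let an abelian group $\Gamma$ act on a set, and let $\rho$ be a measure on that set. For $\lambda\in\mathcal J(\Gamma)$ put $\lambda\rho:=\sum_g\lambda\{g\}\,g\rho$. For every $\gamma>0$ there is a $\lambda$ with*

$$\|\lambda\rho\|\le\sum_{\text{orbits }O}|\rho(O)|+\gamma.$$

**Proof:** Choose a point $z_O$ in each orbit which meets $S(\rho)$. Write the points of $S(\rho)$ as $y_i=g_iz_{O(i)}$, $i=1,\dots,l$. Let $\lambda$ be the distribution of $g_1^{U_1}\cdots g_l^{U_l}$, where the $U_i$ are independent and uniform on $\{1,\dots,M\}$.

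Multiplication by $g_i$ replaces $U_i$ by $U_i+1$. Therefore $\|\lambda\delta_{y_i}-\lambda\delta_{z_{O(i)}}\|\le2/M$, and

$$\Big\|\lambda\rho-\sum_O\rho(O)\,\lambda\delta_{z_O}\Big\|\le\frac{2\|\rho\|}M.$$

Take $M$ large. ∎

**Lemma 4.2 (Signs determine rays)** *Let $\rho$ be a measure on a subspace $E\subseteq\mathbb R^d$ with $\rho\{x'\beta>0\}=\rho\{x'\beta=0\}=0$ for all $x\in E$. Then $\rho\{0\}=0$ and $\rho\{tu:t>0\}=0$ for all $u\in E\setminus\{0\}$.*

**Proof:** An $x\in E$ which is orthogonal to no nonzero point of $S(\rho)$ gives $\rho\{0\}=0$.

Given $u$, choose $x\in E\cap u^\perp$ with $x'\beta\neq0$ for all $\beta\in S(\rho)\setminus\mathbb Ru$. This is possible because each such $\beta$ excludes a proper subspace of $E\cap u^\perp$. Within $S(\rho)$ and for small $s>0$, the set $\{(x+su)'\beta>0\}$ is the disjoint union of $\{x'\beta>0\}$ and the ray of $u$. The first two sets have mass $0$, and hence so has the ray. ∎

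From now on the multiplicative group $(0,\infty)$ acts by dilations. For $m\in\mathcal J((0,\infty))$, the measure $m\nu$ is thus an average of dilates of $\nu$. The next theorem says that a measure whose projections balance in sign becomes invisible after such an averaging and a small correction.

**Theorem 4.3 (Completion)** *Let $\nu$ be a measure on $\mathbb R^d$ with*

$$\nu\{x'\beta>0\}=\nu\{x'\beta=0\}=0\qquad\forall x\in\bar X. \tag{6}$$

*Then for every $\epsilon>0$ there are $m\in\mathcal J((0,\infty))$ and an invisible measure $\mu$ with $\|\mu-m\nu\|<\epsilon$.*

**Proof:** Let $\bar X=E_1\cup\dots\cup E_r$, let $P_k$ be the orthogonal projection onto $E_k$, and put $\gamma:=\epsilon/2^{r+1}$.

*Dilations.* For $x\in E_k$ we have $x'\beta=x'P_k\beta$. By (6) and Lemma 4.2, $P_k\nu$ gives mass $0$ to every dilation orbit in $E_k$. Apply Lemma 4.1 to the disjoint union of the $E_k$, carrying the measures $P_k\nu$. This yields one $m$ with $\|mP_k\nu\|\le\gamma$ for all $k$. Dilations commute with $P_k$, so $\nu_1:=m\nu$ satisfies

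$$\|P_k\nu_1\|\le\gamma,\qquad k=1,\dots,r. \tag{7}$$

*Translations.* The additive group $E_k^\perp$ acts on $\mathbb R^d$, and its orbits are the fibres of $P_k$. By Lemma 4.1 and (7) there is a $\lambda_k\in\mathcal J(E_k^\perp)$ with

$$\|\lambda_k*\nu_1\|\le2\gamma. \tag{8}$$

Define

$$\mu:=\nu_1*(\delta_0-\lambda_1)*\dots*(\delta_0-\lambda_r).$$

If $x\in E_k$, then $\pi_x\lambda_k=\delta_0$. Since $\pi_x$ respects convolutions, $\pi_x\mu=0$. Thus $\mu$ is invisible. Telescoping gives

$$\nu_1-\mu=\sum_{k=1}^r(\lambda_k*\nu_1)*(\delta_0-\lambda_1)*\dots*(\delta_0-\lambda_{k-1}).$$

By (8), $\|\nu_1-\mu\|\le\sum_{k=1}^r2\gamma\cdot2^{k-1}<\epsilon$. ∎

**Theorem 4.4 (The critical proportion)** *For every design, $\tau(X)=1/h_\pm(X)$. More precisely, let $\theta=(\beta_0,\sigma_0^2)\in T$.*

*(a) If $J\approx\hat J$, then*

$$J\{\theta\}-\hat J\{\theta\}\le\frac{1-\hat J\{\theta\}}{h_\pm(X)}. \tag{9}$$

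*(b) Let $0<a<1/h_\pm(X)$ and $\eta,R>0$. There are $J\approx\hat J$ with $J\{\theta\}=a$ and $\hat J\{\theta\}=0$. They can be chosen so that every other component of either mixture has proportion less than $\eta$, variance $\sigma_0^2$, and regression parameter at distance more than $R$ from $\beta_0$.*

**Proof:** (a) Let $\mu:=\mu_\theta$ as in (3). We may assume that $\Delta:=\mu\{0\}=J\{\theta\}-\hat J\{\theta\}$ is positive. By Lemma 2.3, $\mu\{v:x'v=0\}=0$ for all $x\in\bar X$. Hence the restriction of $-\mu/\Delta$ to $\mathbb R^d\setminus\{0\}$ is a signed cover. Its size is $\|\mu^-\|/\Delta\le(1-\hat J\{\theta\})/\Delta$, which proves (9).

(b) Choose a signed cover $c$ of size $k<1/a$, and put

$$\nu:=\delta_0-\sum_vc\{v\}\,\frac{\delta_v+\delta_{-v}}2.$$

By (4), $\nu\{x'\beta=0\}=0$ for all $x\in\bar X$. In particular $\nu(\mathbb R^d)=0$. The two open half-spaces of such an $x$ therefore have total mass $0$. They have equal mass by symmetry, so (6) holds. Moreover, $\nu\{0\}=1$ and $\|\nu\|\le1+k+(k-1)=2k$.

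Choose $\epsilon\in(0,1)$ with $a(k+\epsilon/2)<1-\epsilon$. Averaging over dilations preserves the mass at $0$ and does not increase the norm. Theorem 4.3 therefore yields an invisible $\mu$ with $\mu\{0\}>1-\epsilon$ and $\|\mu\|<2k+\epsilon$. After multiplication by $a/\mu\{0\}$,

$$\mu\{0\}=a,\qquad\|\mu\|<2. \tag{10}$$

Replace $\mu$ by the mean of its dilates with factors $t,2t,\dots,Lt$. Invisibility and (10) are preserved. A point $\beta\neq0$ has distinct preimages under these dilations, so its mass now has modulus less than $2/L$. Take $L>2/\eta$, and take $t$ so large that all nonzero points of $S(\mu)$ have norm greater than $R$.

Since $\mu(\mathbb R^d)=0$, the parts $\mu^+$ and $\mu^-$ have the same mass, which is less than $1$. Complete them to distributions by adding one and the same nonnegative measure. Choose its atoms smaller than $\eta$, outside $S(\mu)$ and of norm greater than $R$. Translate by $\beta_0$ and attach the variance $\sigma_0^2$. The resulting $J,\hat J$ have the required form, and $J\approx\hat J$ by Lemma 2.3.

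Part (a) with $\hat J\{\theta\}=0$ gives $\tau\le1/h_\pm$, and part (b) gives $\tau\ge1/h_\pm$. ∎

In (b), $J$ consists of one isolated cluster and a background of tiny components, whereas $\hat J$ is only background. The pair $b\delta_\theta+(1-b)J$, $b\delta_\theta+(1-b)\hat J$ shows that (9) is sharp for every value $b$ of $\hat J\{\theta\}$.

The best designs of a given size can now be found. If all carriers lie on one hyperplane, then $\tau=1$, so this case is left out.

**Theorem 4.5 (Optimal designs)** *Let $X$ consist of $n$ carriers which do not lie on a common hyperplane. Then*

$$\tau(X)\ge\frac pn,$$

*with equality if and only if no $p+1$ carriers lie on a common hyperplane.*

**Proof:** Put $K:=h_\pm(X)\ge1$ and let $w$ be optimal in (5). For a flat $Z$ define

$$\psi(Z):=w(X\setminus Z)=K-w(Z\cup\{0\})\in[K-1,K].$$

The rank of $Z$ is the dimension of its linear hull. If $Z$ has rank $j<p$, call the flats $Z'\supset Z$ of rank $j+1$ its successors. The sets $Z'\setminus Z$ form a partition of $X\setminus Z$. Hence there are at most $n-|Z|\le n-j$ successors, and

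$$\sum_{Z'}\big(\psi(Z)-\psi(Z')\big)=\psi(Z)\ge0. \tag{11}$$

So some successor satisfies $\psi(Z')\le\psi(Z)\,(n-j-1)/(n-j)$. Iterating up to rank $p$ gives

$$\psi(Z)\ge(K-1)\,\frac{n-j}{n-p}\qquad\text{for every flat $Z$ of rank }j. \tag{12}$$

For $Z=\emptyset$ this implies $K\ge(K-1)n/(n-p)$, that is, $K\le n/p$. The inequality now follows from Theorem 4.4.

If no $p+1$ carriers lie on a hyperplane, the weights $1/p$ on $X$ and $0$ at the origin are admissible in (5). Hence $K=n/p$.

Conversely, let $K=n/p$. Then (12) reads $\psi(Z)\ge(n-j)/p$. We show by induction on $j$ that every flat of rank $j$ satisfies $|Z|=j$ and $\psi(Z)=(n-j)/p$. For $j=0$ this follows from $\psi(\emptyset)\le K$.

Suppose it holds for a flat $Z$ of rank $j<p$. The sum (11) equals $(n-j)/p$. It has at most $n-j$ terms, and by (12) each term is at most $1/p$. So there are exactly $n-j$ terms, all equal to $1/p$. Every successor therefore has $j+1$ elements and $\psi(Z')=(n-j-1)/p$. Since every flat of rank $j+1$ is a successor of some flat, the induction is complete. In particular, no flat has more than $p$ elements. ∎

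Thus for $0<a<1$ there is a design of $n$ carriers on which no component with proportion above $a$ is spurious if and only if $n\ge p/a$.

Theorem 4.3 is not restricted to single components. Call $A\subseteq\mathbb R^d$ a cone if $tA=A$ for all $t>0$, and write $J(A)$ for $J(A\times[0,\infty))$. The next result says that, in the worst case, the model tells no more about the shares of cones than the signs of the regression functions on $\bar X$ do.

**Corollary 4.6 (Shares of cones)** *For $Q,\hat Q\in\mathcal J(\mathbb R^d)$ the following are equivalent.*

*(i) For every $x\in\bar X$, the sign of $x'\beta$ has the same distribution on $\{-1,0,1\}$ under $Q$ and $\hat Q$.*

*(ii) For every $\epsilon>0$ there are $J\approx\hat J$ with $|J(A)-Q(A)|<\epsilon$ and $|\hat J(A)-\hat Q(A)|<\epsilon$ for all cones $A$.*

**Proof:** Assume (ii). For $x\in\bar X$, the sets on which $x'\beta$ has a given sign are cones. By Lemma 2.3, $J$ and $\hat J$ agree on them. Letting $\epsilon\to0$ gives (i).

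Assume (i), and apply Theorem 4.3 to $\nu:=Q-\hat Q$. The measure $e:=\mu-m\nu$ has total mass $0$, so $e^+$ and $e^-$ have a common mass $u<\epsilon$. The distributions

$$\frac{mQ+e^+}{1+u},\qquad\frac{m\hat Q+e^-}{1+u}$$

differ by the invisible measure $\mu/(1+u)$. With a common variance they define $J\approx\hat J$. For a cone $A$ we have $mQ(A)=Q(A)$, so $|J(A)-Q(A)|\le u$. The same holds for $\hat J$ and $\hat Q$. ∎

**Remark 4.7 (Direction of an effect)** Let $X$ be finite, and take $t>0$ with $|tx_1|<1$ for all $x\in X$. The Dirac measures in $(\pm t,0,\dots,0,1)$ satisfy (i). So every finite design admits two finite mixtures with exactly the same distribution such that the first slope is positive with probability $0.99$ in one and negative with probability $0.99$ in the other.

**Remark 4.8 (Contamination)** Let $h_\pm<\infty$, and let $\theta$ be a component with proportion $a$ of an arbitrary $J$. Take the invisible measure $\mu$ from the proof of Theorem 4.4 (b), with $k$ close to $h_\pm$ and $\epsilon$ small. Rescale it and move it to $\theta$, so that $\mu\{\theta\}=a$. Then $\rho:=\mu^+-a\delta_\theta$ has mass less than $ah_\pm$. After normalization, $J+\rho$ and $J-a\delta_\theta+\mu^-$ are equivalent, and the latter does not contain $\theta$.

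By Theorem 4.5, on any design of $n>p$ carriers, any one of $s$ equal components can therefore be made spurious by a contamination of less than $n/(ps)$. For the generic designs of Lester and Sørensen (2026) this is $O(\log s\log\log s/s)$.
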